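# Elliptic PDE learning obeys a sharp, covariance-free generalization law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution operators of partial differential equations (PDEs) are usually trained and tested on independent samples from one Gaussian process. Existing proofs of data-efficiency instead require designed inputs or a nondegenerate covariance kernel. We determine what can be guaranteed when the kernel is arbitrary and unknown. For uniformly elliptic PDEs with bounded measurable coefficients and forcing terms of Sobolev smoothness $s>0$, a fixed number of samples ensures that the test error of every elliptic model is at most a constant times its training error to the power $\theta$, for any $\theta<s/(s+2)$. The constants are the same for all covariance kernels. In three or more dimensions, no learning algorithm achieves a larger exponent for all uniformly elliptic PDEs, even with polylogarithmically many samples. For $s<0$, data-efficiency breaks down: polynomially many samples can be necessary even when the data are exact.

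*operator learning | generalization | sample complexity | minimax lower bounds*

---

A typical operator learning experiment draws forcing terms independently from a Gaussian process (GP), fits a model to the corresponding solutions, and reports the error on fresh draws from the same GP (1, 2). For elliptic PDEs, a small dataset is often enough. With observational data, however, the distribution of the forcing terms is neither chosen nor known. It may be band-limited, confined to part of the domain, or correlated across scales. Here we ask which distributions allow data-efficient learning, and how much of the accuracy reached in training carries over to testing.

Boullé, Halikias, and Townsend (3) proved that the solution operator of a three-dimensional elliptic PDE can be recovered to accuracy $\epsilon$ from $\mathcal O(\log(1/\epsilon)^5[\log\log(1/\epsilon)+\log(1/\Gamma_\epsilon)]^4)$ pairs, where $\Gamma_\epsilon$ measures the quality of the covariance kernel. Their algorithm uses inputs supported on prescribed boxes and selects some of them adaptively. Schäfer and Owhadi (4) need $\mathcal O(\log(1/\epsilon)^{d+1})$ designed inputs in dimension $d$. For independent inputs, Chen and Sanz-Alonso (5) obtain superalgebraic rates from exact data when both the operator and the covariance are elliptic pseudodifferential operators. For general bounded operators, Subedi and Tewari (6) show that independent samples can fail altogether if only their covariance is prescribed. Results that identify the coefficient from a few solutions (7, 8) assume regularity and nondegeneracy. For an arbitrary distribution, the coefficient need not be identifiable at all.

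Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\mathcal A_\kappa$ be the set of measurable symmetric matrix fields with $\kappa^{-1}I\le A(x)\le\kappa I$. We write $\mathscr F_A$ for the solution operator of

$$\mathcal L_Au=-\nabla\cdot(A\nabla u)=f,\qquad u\in H_0^1(\Omega). \tag{1}$$

The coefficient $A\in\mathcal A_\kappa$ is unknown, and $f_1,\dots,f_N$ are drawn independently from a law $\mu$ normalized by

$$\mathbb E_{f\sim\mu}\|f\|_{H^s(\Omega)}^2\le1. \tag{2}$$

The training and test errors of a model $\tilde{\mathscr F}$ are defined by

$$\operatorname{Train}(\tilde{\mathscr F})^2=\frac1N\sum_{j=1}^N\|\tilde{\mathscr F}f_j-\mathscr F_Af_j\|_{L^2}^2,\qquad \operatorname{Test}(\tilde{\mathscr F})^2=\mathbb E_{f\sim\mu}\|\tilde{\mathscr F}f-\mathscr F_Af\|_{L^2}^2 .$$

Our first result bounds one by the other, with no measure of kernel quality.

**Theorem 1.** *Let $s>0$ and $0<\theta<s/(s+2)$. There are $N_0,C,c>0$, depending only on $\Omega,\kappa,s,\theta$, such that the following holds for every $A\in\mathcal A_\kappa$, every Gaussian law $\mu$ satisfying Eq. (2), and every $N\ge N_0$. With probability at least $1-e^{-cN}$,*

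$$\operatorname{Test}(\mathscr F_B)\le C\operatorname{Train}(\mathscr F_B)^\theta\qquad\text{for all }B\in\mathcal A_\kappa .$$

Thus every model in this infinite-dimensional class that interpolates $N_0$ exact pairs has zero test error. If the outputs carry errors of size $\delta$ in $L^2$, every model in the class that fits them to within $\delta$ has test error $\mathcal O(\delta^\theta)$. A convex program that knows neither $\kappa$ nor $\mu$ attains the same bound (Algorithm 1 in the Supporting Information).

Our second result shows that both the exponent $s/(s+2)$ and the threshold $s=0$ are intrinsic. A learning algorithm is any measurable, possibly randomized rule that turns the $N$ pairs into a model, linear or not. It may depend on $\mu$.

**Theorem 2.** *Let $d\ge3$.*

*(a) Let $s\ge0$ and $\theta>s/(s+2)$. There are $\kappa$ and $C$ such that, for every $N\ge1$ and $0<\delta\le1$, some centered Gaussian law satisfying Eq. (2) has the following property. For every learning algorithm, there are $A\in\mathcal A_\kappa$ and a perturbation of each output by at most $\delta$ in $L^2$ for which*

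$$\operatorname{Test}(\tilde{\mathscr F})\ge C^{-1}N^{-C}\delta^\theta\qquad\text{with probability at least }1/3 .$$

*(b) Let $-1\le s<0$. The same statement holds with exact outputs and the lower bound $C^{-1}N^{-C}$.*

Consequently, no exponent above $s/(s+2)$ is valid for all uniformly elliptic PDEs as long as $N=\delta^{-o(1)}$. At $s=0$, where Eq. (2) only bounds the trace of the kernel, no positive exponent is valid. A factor like $\Gamma_\epsilon$, which penalizes forcing terms that are too smooth, is unavoidable for bounds in the operator norm (3). For the test error the situation is reversed: smoothness improves the guarantee, and the obstruction comes from roughness.

The proof of Theorem 1 is local. On each patch of width $h$, all input-output pairs lie close to a space whose dimension does not depend on $h$. This step builds on the iterated Caccioppoli inequalities of (9, 10), and is a quantitative relative of the finite dimensionality of harmonic functions of polynomial growth (11). A small-ball argument in the spirit of (12) then shows that, on each patch, a fresh pair is nearly a linear combination of the training pairs. This argument is invariant under linear changes of variables, which is why the covariance disappears. Finally, a partition of unity (13) joins the local combinations. Random local solutions were used to build multiscale bases for known PDEs in (14).

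The proof of Theorem 2 hides a high-dimensional linear regression inside Eq. (1). We construct a self-similar medium around two Cantor sets of dimension close to $d$, and connect pieces of these sets by many disjoint branching wires. On a suitable space of solutions, small changes of the coefficient along the wires act as an arbitrary dense symmetric matrix, so locality gives the learner no help. The idea of designing a coefficient around a prescribed potential on a Cantor set comes from David and Mayboroda (15), and disjoint flux tubes are familiar from convex integration (16). Thin wires are known to create nonlocal effects at unbounded contrast (17). In our construction the contrast stays bounded as the number of wires grows.

Theorem 1 extends to log-concave laws. For laws with bounded kurtosis, including Karhunen–Loève expansions with random signs, it holds with an additional error $e^{-cN}$. It applies to the GP in the experiments of (3) for every $s<1$. It concerns elliptic models and Algorithm 1, and makes no claim about unconstrained neural networks.

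To conclude, anti-concentration and any positive amount of smoothness make elliptic PDE learning data-efficient, and the smoothness fixes the worst-case relation between training and test errors. Our $N_0$ is large and has not been optimized, and the contrast in Theorem 2 depends on $s$ and $\theta$. The endpoint $\theta=s/(s+2)$, exact data at $s=0$, and lower bounds for $d\le2$ remain open.

---

# Supporting Information Text

## 1. Local structure of elliptic solution operators

The space $H^s(\Omega)$ consists of restrictions of elements of $H^s(\mathbb R^d)$, with the quotient norm. Functions in $H_0^1(\Omega)$ are extended by zero, and $\|\cdot\|_E$ denotes the $L^2(E)$-norm. In Sections 1 and 2, constants depend only on $\Omega,\kappa,s,\theta$ and the parameter $b$ below.

**Definition 3** (Small-ball conditions). *Let $0<b<1$. A law $\mu$ on $H^s(\Omega)$ satisfies (S), respectively (W), if every continuous linear functional $\ell$ with $\mathbb E\,\ell(f)^2=1$ obeys*

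$$\text{(S)}\quad \mathbb P(|\ell(f)|<t)\le(t/b)^b\ \text{ for all }t>0,\qquad\qquad\text{(W)}\quad\mathbb P(|\ell(f)|\ge b)\ge b .$$

Under a log-concave law, a polynomial $P$ of degree $m$ with $\mathbb EP^2=1$ satisfies $\mathbb P(|P|<t)\le Cmt^{1/m}$, with $C$ absolute (18). Hence all log-concave laws, including all Gaussian laws, satisfy (S) with an absolute $b$. By the Paley–Zygmund inequality, (W) holds whenever $\mathbb E\,\ell(f)^4\le C(\mathbb E\,\ell(f)^2)^2$ for all $\ell$. The following statement therefore contains Theorem 1.

**Theorem 4.** *Let $s>0$, $0<\theta<s/(s+2)$, $A\in\mathcal A_\kappa$, and let $\mu$ satisfy Eq. (2). For $N\ge N_0$, with probability at least $1-e^{-cN}$, every $B\in\mathcal A_\kappa$ satisfies*

$$\operatorname{Test}(\mathscr F_B)\le\begin{cases}C\operatorname{Train}(\mathscr F_B)^\theta&\text{under (S)},\\ C\operatorname{Train}(\mathscr F_B)^\theta+Ce^{-cN}&\text{under (W)}.\end{cases}$$

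We prove two deterministic lemmas in this section, and deduce Theorem 4 in Section 2. Section 3, which can be read independently, proves Theorem 2.

Define $\eta>0$ by $s-3\eta=\theta(s+2)$. For $h=2^{-n}\le1$, let $Q_z(r)=z+(-r,r)^d$, where $z$ ranges over the $\mathcal O(h^{-d})$ points of $h\mathbb Z^d$ for which $Q_z(h)$ meets $\Omega$. The patches $P_z=Q_z(2h)\cap\Omega$ have bounded overlap. We measure a pair of functions on a patch by

$$\|(v,f)\|_z^2=h^{-4}\|v\|_{P_z}^2+\|f\|_{P_z}^2 .$$

We use the Caccioppoli inequality in the following form. If $Q'\subset Q$ are concentric cubes of size comparable to $r$, with a fixed ratio of side lengths, and $v$ vanishes on $\partial\Omega\cap Q$, then

$$\|\nabla v\|_{Q'\cap\Omega}\le C\big(r^{-1}\|v\|_{Q\cap\Omega}+r\|\mathcal L_Bv\|_{Q\cap\Omega}\big). \tag{3}$$

**A. Gluing local solutions.** A pair that is close to an exact input-output pair on every patch is close to one globally.

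**Lemma 5** (Gluing). *Let $B\in\mathcal A_\kappa$, let $v,f\in L^2(\Omega)$, and let $g_z\in L^2(\Omega)$ for each $z$. Then*

$$\|v-\mathscr F_Bf\|_\Omega^2\le C\sum_z\|(v-\mathscr F_Bg_z,\ f-g_z)\|_z^2 .$$

*Proof.* Denote the summands by $e_z^2$, and put $v_z=\mathscr F_Bg_z$. Let $\varphi_z$ be the multilinear hat functions of the grid, so that $\sum\varphi_z=1$ on $\Omega$ and $|\nabla\varphi_z|\le C/h$. The function $\tilde v=\sum\varphi_zv_z\in H_0^1(\Omega)$ satisfies $\|\tilde v-v\|_\Omega^2\le Ch^4\sum e_z^2$.

If $z,z'$ are vertices of a grid cell $R$, the concentric cube $3R$ lies in $Q_z(2h)\cap Q_{z'}(2h)$. Eq. (3) gives

$$h^{-2}\|v_z-v_{z'}\|_R+h^{-1}\|\nabla(v_z-v_{z'})\|_R\le C(e_z+e_{z'}). \tag{4}$$

For $\psi\in H_0^1(\Omega)$, testing the equation for $v_z$ against $\varphi_z\psi$ yields

$$\int B\nabla\tilde v\cdot\nabla\psi-\int f\psi=\sum_z\int\big[\varphi_z(g_z-f)\psi-\psi\,B\nabla v_z\cdot\nabla\varphi_z+v_z\,B\nabla\varphi_z\cdot\nabla\psi\big].$$

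Since $\sum\nabla\varphi_z=0$, on each cell we may replace $v_z$ in the last two terms by $v_z-v_{z'}$, for one fixed vertex $z'$ of that cell. By Eq. (4), the right-hand side is at most $C(\sum e_z^2)^{1/2}\|\psi\|_{H^1}$. Taking $\psi=\tilde v-\mathscr F_Bf$ completes the proof. □

**B. Bounded local dimension.** Approximating local solutions to accuracy $h^s$ with a fixed amount of oversampling takes a number of functions that grows with $\log(1/h)$. Oversampling by a small power of $1/h$ makes this number bounded.

**Lemma 6** (Local dimension). *There is an integer $k$, independent of $A$ and $h$, and there are bounded linear maps $\Pi_z:H^s(\Omega)\to L^2(P_z)^2$ of rank at most $k$, such that*

$$\sum_z\|(\mathscr F_Af,f)-\Pi_zf\|_z^2\le Ch^{2(s-\eta)}\|f\|_{H^s}^2 .$$

*Proof.* Fix $z$. Let $\mathcal V_r$ be the space of pairs $(v,p)$ in which $p$ is a polynomial of degree at most $\lceil s\rceil$, the function $v\in L^2(Q_z(r))$ satisfies $\varphi v\in H_0^1(\Omega)$ for all $\varphi\in C_c^\infty(Q_z(r))$, and $\mathcal L_Av=p$ in $Q_z(r)\cap\Omega$. By Eq. (3), it is a Hilbert space with squared norm $r^{-4}\|v\|_{Q_z(r)}^2+\|p\|_{Q_z(r)}^2$.

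Consider the restriction $\mathcal V_r\to\mathcal V_{r'}$ with $r'=2^{-1/d}r$. Keep $p$, and replace $v$ by its averages on $m^d$ equal subcubes of $Q_z(r')$. By Eq. (3) and the Poincaré inequality, this approximates the restriction to within $C/m$ in operator norm. Its singular values therefore satisfy $\sigma_j\le Cj^{-1/d}$.

We use the inequalities of Ky Fan and Horn for compact operators (19, Ch. II):

$$\sigma_{i+j-1}(ST)\le\sigma_i(S)\sigma_j(T),\qquad\prod_{j\le k}\sigma_j(ST)\le\prod_{j\le k}\sigma_j(S)\sigma_j(T).$$

The first shows that $\mathcal V_r\to\mathcal V_{r/2}$ has $\sigma_j\le C_0/j$. With $H=2^{J+1}h$, the second then gives

$$\sigma_k(\mathcal V_H\to\mathcal V_{2h})\le(C_0^k/k!)^{J/k}\le(eC_0/k)^J .$$

Set $\tau=2\eta/(d+4+2s)<1$ and $J=\lfloor\tau n\rfloor$. We fix $k$ so large that the right-hand side is at most $Ch^{s+2+d/2}$. Let $\mathcal S_z$ be the span of the first $k$ left singular vectors, restricted to $P_z$. Define $\Pi_zf$ as the orthogonal projection of $(\mathscr F_Af,f)$ onto $\mathcal S_z$ for the norm $\|\cdot\|_z$.

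Let $\|f\|_{H^s}=1$, and extend $f$ to $\mathbb R^d$ with the same norm. Let $p_z$ be its best polynomial approximation of degree $\lceil s\rceil$ in $L^2(Q_z(H))$. These cubes overlap $\mathcal O((H/h)^d)$ times, so the Bramble–Hilbert lemma and interpolation give

$$\sum_z\|f-p_z\|_{Q_z(H)}^2\le C(H/h)^dH^{2s}.$$

Let $w_z\in H_0^1(Q_z(H)\cap\Omega)$ solve $\mathcal L_Aw_z=f-p_z$. Then $\|w_z\|_{Q_z(H)}\le CH^2\|f-p_z\|_{Q_z(H)}$, and hence

$$\sum_z\|(w_z,f-p_z)\|_z^2\le C(H/h)^{d+4}H^{2s}\le Ch^{2(s-\eta)}.$$

The remaining pairs $(\mathscr F_Af-w_z,p_z)$ belong to the spaces $\mathcal V_H$, and their squared norms sum to at most $Ch^{-d-4}$. Their squared distances to the spaces $\mathcal S_z$ therefore sum to at most $Ch^{2s}$. □

## 2. Generalization from independent samples

Let $r_z(f)=\|(\mathscr F_Af,f)-\Pi_zf\|_z$ and $\bar r_z^2=\mathbb E\,r_z(f)^2$. Lemma 6 and Eq. (2) give $\sum_z\bar r_z^2\le Ch^{2(s-\eta)}$.

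Almost surely, $\Pi_zf$ lies in the range of its second-moment operator, which has dimension $k_z\le k$. Whitening on this range gives a bounded linear map $X_z:H^s(\Omega)\to\mathbb R^{k_z}$ with $\mathbb E\,X_zX_z^\top=I$, such that $\Pi_zf$ is almost surely a fixed linear function of $X_z(f)$. These maps are used only in the analysis.

**A. Local reproduction of a fresh pair.**

**Proposition 7** (Reproduction by the training set). *For $N\ge N_0$, the following holds with probability at least $1-e^{-cN}$, for all dyadic $h\le1$ under (S), and for all dyadic $h\in[e^{-cN},1]$ under (W). There are linear maps $\alpha_z:H^s(\Omega)\to\mathbb R^N$ such that, with $g_z=\sum_j\alpha_{z,j}(f)f_j$,*

$$N|\alpha_z(f)|^2\le Ch^{-2\eta}|X_z(f)|^2,\qquad\mathbb E_f\sum_z\|(\mathscr F_A(f-g_z),f-g_z)\|_z^2\le Ch^{2(s-3\eta)}. \tag{5}$$

*Proof.* Form $G=\lfloor N/k\rfloor$ disjoint groups of $k$ samples. Call a group $I$ *$\Lambda$-good* for $(h,z)$ if the matrix $[X_z(f_j)]_{j\in I}$ has a right inverse of norm at most $\Lambda$, and $r_z(f_j)\le\Lambda\bar r_z$ for all $j\in I$. We claim that, with the stated probability, every $(h,z)$ in question has at least $cN$ good groups for $\Lambda=\Lambda_0h^{-\eta}$, where $\Lambda_0$ is a large constant.

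Consider the square matrix formed by the first $k_z$ columns of a group. The distance from one column to the span of some of the others is at least the absolute value of its component along a unit normal to that span. Conditionally on the other columns, this component is a linear functional with second moment one.

Assume (S). Except with probability $k(t/b)^b$, every column is at distance at least $t$ from the span of all the others. The rows of the inverse then have norm at most $1/t$. Taking $t=\sqrt k/\Lambda$, and applying Markov's inequality to $r_z$, shows that a group is bad with probability at most $C\Lambda^{-b}$. For large $\Lambda_0$, the probability that at least half of the groups are bad is at most

$$2^G(C\Lambda^{-b})^{G/2}\le e^{-G}h^{\eta bG/2}.$$

Once $\eta bG/2\ge d+1$, the sum over all $z$ and all dyadic $h$ is at most $Ce^{-G}$.

Assume (W). With probability at least $b^k$, each column is at distance at least $b$ from the span of its predecessors, so the determinant is at least $b^k$ in modulus. By Markov's inequality, except with probability $b^k/2$, all columns have norm at most $C$ and all $r_z(f_j)\le C\bar r_z$. A group is therefore $\Lambda_0$-good with probability at least $b^k/2$. By Hoeffding's inequality, at least $b^kG/4$ groups are good, except with probability $e^{-c'N}$. For small $c$, a union bound over the $\mathcal O(e^{cdN})$ pairs $(h,z)$ proves the claim.

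For each good group, apply the right inverse to $X_z(f)$. This gives coefficients of norm at most $\Lambda|X_z(f)|$. Let $\alpha_z(f)$ be their average over the good groups. The groups are disjoint, which proves the first bound in Eq. (5). Also $\|\alpha_z(f)\|_1\le\sqrt k\Lambda|X_z(f)|$. Since $X_z(g_z)=X_z(f)$, we have $\Pi_z(f-g_z)=0$ almost surely, and so

$$\|(\mathscr F_A(f-g_z),f-g_z)\|_z=r_z(f-g_z)\le r_z(f)+\sqrt k\,\Lambda^2|X_z(f)|\,\bar r_z .$$

Squaring, taking expectations, and summing over $z$ proves the second bound. □

**B. Global error bound.**

*Proof of Theorem 4.* Work on the event of Proposition 7, which does not involve $B$. Let $\delta=\operatorname{Train}(\mathscr F_B)$. By the Cauchy–Schwarz inequality, Eq. (5), and bounded overlap,

$$\mathbb E_f\sum_z\|(\mathscr F_A-\mathscr F_B)g_z\|_{P_z}^2\le\sum_z\mathbb E_f|\alpha_z|^2\sum_j\|(\mathscr F_A-\mathscr F_B)f_j\|_{P_z}^2\le Ch^{-2\eta}\delta^2 .$$

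Lemma 5 with $v=\mathscr F_Af$ now gives

$$\operatorname{Test}(\mathscr F_B)\le Ch^{-3\eta}(h^s+h^{-2}\delta).$$

The test error is always bounded by a constant, so we may assume $\delta\le1$. Under (S), take $h$ comparable to $\delta^{1/(s+2)}$, or let $h\to0$ if $\delta=0$. Under (W), take $h$ comparable to $\max\{\delta^{1/(s+2)},e^{-cN}\}$. □

**C. An explicit learner.** The same estimates justify a predictor that never searches for a coefficient.

---

**Algorithm 1** Prediction by local recombination of training pairs.

**Input:** Pairs $(f_j,y_j)$ with $N^{-1}\sum_j\|y_j-\mathscr F_Af_j\|_\Omega^2\le\delta^2$, where $0<\delta\le1$; smoothness $s$; a new forcing term $f$.

1. Choose the dyadic $h$ with $h\le\delta^{1/(s+2)}<2h$.
2. Minimize, over $v\in L^2(\Omega)$ and $\alpha_z\in\mathbb R^N$, the convex function
$$\mathcal J(v,\alpha)=\sum_z\Big\|(v,f)-\sum_j\alpha_{z,j}(y_j,f_j)\Big\|_z^2+N\delta^2h^{-4}\max_z|\alpha_z|^2 .$$

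**Output:** $\tilde{\mathscr F}f=v$.

---

For fixed $\alpha$, the optimal $v$ is a pointwise average of the local combinations, so the program has $\mathcal O(Nh^{-d})$ unknowns.

**Corollary 8.** *Under the assumptions of Theorem 1, Algorithm 1 satisfies $\operatorname{Test}(\tilde{\mathscr F})\le C\delta^\theta$ with probability at least $1-e^{-cN}$.*

*Proof.* The quantity $h^{-4}\sum_z\|\sum_j\alpha_{z,j}(y_j-\mathscr F_Af_j)\|_{P_z}^2$ is at most a constant times the penalty in $\mathcal J$. Lemma 5 with $B=A$ therefore gives $\|v-\mathscr F_Af\|_\Omega^2\le C\mathcal J(v,\alpha)$ for all $(v,\alpha)$. To bound the minimum, insert $v=\mathscr F_Af$ and the coefficients of Proposition 7. The vectors $X_z(f)$ are Gaussian, so $\mathbb E\max_z|X_z|^2\le C\log(2/h)$. Eq. (5) yields

$$\mathbb E_f\min\mathcal J\le Ch^{2(s-3\eta)}+C\delta^2h^{-4-2\eta}\log(2/h)\le C\delta^{2\theta}.\qquad\square$$

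**Remark 9** (Operator norm). Suppose that the covariance dominates $c(I-\Delta)^{-q}$, where $\Delta$ is the Neumann Laplacian, as in the experiments of (3). Split a unit vector of $L^2(\Omega)$ at the eigenvalue $R^2$ of $I-\Delta$. Its high-frequency part has $H^{-1}$-norm at most $1/R$, so $\|\mathscr F_B-\mathscr F_A\|_{L^2\to L^2}\le CR^q\operatorname{Test}(\mathscr F_B)+C/R$. Optimizing $R$ turns Theorem 1 into the operator-norm bound $C\operatorname{Train}(\mathscr F_B)^{\theta/(q+1)}$. Kernel quality enters only in this last step.

## 3. Hiding a linear regression in an elliptic PDE

Let $d\ge3$, and let $\mathbb B=\mathbb B(0,1)$ be the open unit ball. For small $\rho<1/50$, choose $M\ge c_d\rho^{-d}$ points $x_i\in\mathbb B(0,1/4)$ at mutual distances at least $8\rho$. Set

$$S_i(x)=x_i+\rho x,\qquad D=\overline{\mathbb B}\setminus\bigcup_iS_i\mathbb B,\qquad M\rho^d=\rho^a,\qquad\gamma=2-a .$$

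Then $a>0$, $a\to0$ as $\rho\to0$, and $\rho^{\gamma+d-2}=1/M$. We fix $\rho$ so that $a<1$ and

$$\frac{s+a/2}{s+2}\le\theta\quad\text{in case (a)},\qquad s+a/2<0\quad\text{in case (b)}. \tag{6}$$

Constants in this section depend only on $\Omega,s,\theta$ and the order of differentiation. For vectors $\tau$ and $v\ne0$, we use the symmetric matrix

$$\mathsf E(\tau,v)=\frac{\tau v^\top+v\tau^\top}{|v|^2}-\frac{(\tau\cdot v)\,vv^\top}{|v|^4},\qquad\mathsf E(\tau,v)v=\tau,\qquad|\mathsf E(\tau,v)|\le\frac{3|\tau|}{|v|}.$$

**A. A self-similar medium.** We first build a cell that divides a radial current equally among the $M$ small balls.

**Lemma 10** (Basic cell). *For every $p>0$, there are a smooth symmetric positive definite field $A$ and a smooth function $V$ on $D$, with $\nabla\cdot(A\nabla V)=0$, such that:*

1. *$A=I$ near $\partial D$. For some constant $v_0$, we have $V=v_0-|x|^{2-d}$ near $\partial\mathbb B$ and $V=\rho^\gamma v_0-M^{-1}|x-x_i|^{2-d}$ near $\partial S_i\mathbb B$.*
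2. *$A=e^{p|x|}I$ for $0.6\le|x|\le0.9$.*
3. *The set $\{x\in D:\nabla V(x)\ne0\}$ is connected.*

*Proof.* We begin with a rounding operation. Suppose that $V=V_0+R$ on a shell $r/2<|x-x_0|<4r$, where $V_0$ is radial and harmonic, and $R$ is harmonic with zero flux through the spheres centered at $x_0$. Suppose also that $\sup|\nabla R|/\inf|\nabla V_0|$ is sufficiently small in terms of $d$. Let $\chi$ be a radial cutoff that passes between $0$ and $1$ on $r<|x-x_0|<2r$, with $|\nabla\chi|\le C/r$.

Bogovskii's theorem (20, Sec. III.3) states that, on a bounded Lipschitz domain, each $\phi\in C_c^\infty$ with zero mean is the divergence of a field $X\in C_c^\infty$ with $\|X\|_{W^{1,q}}\le C\|\phi\|_{L^q}$, for $1<q<\infty$. Taking $q>d$ and rescaling, we obtain $X$ supported in the shell with $\nabla\cdot X=\nabla\chi\cdot\nabla R$ and $|X|\le C_d\sup|\nabla R|$. With $\bar R$ any value of $R$, put

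$$V'=V_0+\bar R+\chi(R-\bar R),\qquad\sigma=\nabla V_0+\chi\nabla R-X .$$

Then $\nabla\cdot\sigma=0$, and both $\sigma$ and $\nabla V'$ lie within $|\nabla V_0|/10$ of $\nabla V_0$. The matrix $A=I+\mathsf E(\sigma-\nabla V',\nabla V')$ is positive definite, equals $I$ near the boundary of the shell, and satisfies $A\nabla V'=\sigma$. On the side where $\chi=0$, the solution continues as the radial function $V_0+\bar R$. No critical points have been created.

Start with $A=I$ and $V=-M^{-1}\sum_i|x-x_i|^{2-d}$. Round $V$ on a very small shell around each $x_i$, where its own pole dominates. Round it also on a very large shell, where $V_0=-|x|^{2-d}$ and $\nabla R=\mathcal O(|x|^{-d})$. The solution is now radial near each pole and near infinity.

Take a diffeomorphism $\Theta$ that is radial about $x_i$ in $\mathbb B(x_i,4\rho)$, radial about $0$ outside $\mathbb B(0,1/3)$, and the identity elsewhere. Choose it to map the radial zones onto $\{|x-x_i|\le3\rho\}$ and $\{|x|\ge1/2\}$. Replace $V$ by $V\circ\Theta^{-1}$ and $A$ by $(D\Theta\,A\,D\Theta^\top/\det D\Theta)\circ\Theta^{-1}$. This preserves the equation and the fluxes.

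In the interior of each radial zone, we may alter the radial and tangential eigenvalues of $A$ to any smooth positive functions of the radius, and recover $V$ by integrating the constant flux. We use this freedom to obtain property 2 and $A=I$ near $\partial D$. By lowering the radial eigenvalue within $2\rho<|x-x_i|<3\rho$, we give $V$ the same value on all the spheres $\partial S_i\mathbb B$. Since $\rho^\gamma\ne1$, adding a constant to $V$ gives property 1.

Up to $\Theta$, every critical point of $V$ is a critical point of the original harmonic function. These points form a real-analytic set of dimension at most $d-2$: otherwise the set would contain a hypersurface, and uniqueness for the Cauchy problem would make the function constant. Such a set does not disconnect a domain, which proves property 3. □

Extend the cell by $A\circ S_i=A$ and $V\circ S_i=\rho^\gamma V$, with $V=0$ on the limiting Cantor set. Property 1 and the identity $\rho^{\gamma+d-2}=1/M$ make the extension smooth across every sphere.

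Now take the difference of the Dirichlet Green's functions of the Laplacian on $\Omega$ with two distinct poles $z_\pm$, normalized to have singularities $\pm|x-z_\pm|^{2-d}$. Round it near both poles, so that it is radial on two disjoint balls $\mathbb B(z_\pm,2r_0)$. Let $S_\pm(x)=z_\pm+r_0x$. This defines a coefficient $A_0$ and a function $W$ outside $S_\pm\mathbb B$. Inside these balls, set

$$A_0=A\circ S_\pm^{-1},\qquad W=W_\pm\mp r_0^{2-d}\,V\circ S_\pm^{-1},$$

where the constants $W_\pm$ make $W$ continuous.

The balls of *level* $n$ are $S_\omega\mathbb B$, where $S_\omega=S_\pm S_{i_1}\cdots S_{i_n}$. Let $\Omega_n$ be their union, $Z=\bigcap_n\Omega_n$, and $g(x)=\operatorname{dist}(x,Z)$. On a cell $S_\omega D$ of level $n$, $g$ is comparable to $\rho^n$. The coefficient $A_0$ is uniformly elliptic, and self-similarity gives

$$|\Omega_n|\le C\rho^{an},\qquad|\nabla^lA_0|\le Cg^{-l},\qquad|\nabla^l(W-W_\pm)|\le Cg^{\gamma-l}\quad\text{in }S_\pm\mathbb B\setminus Z. \tag{7}$$

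Since $\gamma>1$, $W$ is Lipschitz near $Z$ and belongs to $H_0^1(\Omega)$.

Let $\nu^\pm$ be the probability measure on $Z$ that gives mass $M^{-n}$ to each level-$n$ ball in $S_\pm\mathbb B$. The flux of $-A_0\nabla W$ out of such a ball is uniform on its boundary, with total $\pm\beta M^{-n}$ for a constant $\beta>0$. Integrating by parts on $\Omega\setminus\Omega_n$ and letting $n\to\infty$ gives

$$\mathcal L_{A_0}W=\beta(\nu^+-\nu^-). \tag{8}$$

Testing against $W$ shows that $W_+>W_-$. We rescale $W$ and $\beta$ so that $W_+-W_-=2$.

**B. Shielding.** Property 2 makes all solutions nearly constant on small balls. This will let us remove the fine scales of a forcing term with little effect on the output.

**Lemma 11** (Shielding). *If $p$ is large enough in terms of $d$ and $\rho$, then every symmetric $B$ with $A_0/2\le B\le2A_0$ satisfies*

$$\|\nabla\mathscr F_B\phi\|_{\Omega_n}\le C\rho^n\|\phi\|_\Omega\qquad\text{for all }n\ge0,\ \phi\in L^2(\Omega).$$

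*Proof.* Let $v=\mathscr F_B\phi$ and $\mathcal E(v;U)=\int_UA_0\nabla v\cdot\nabla v$. Rescale a ball of level $n$ to $\mathbb B$, and write $\mathbb B_t=\mathbb B(0,t)$. For some $t\in[0.8,0.9]$, the trace of $v$ belongs to $H^1(\partial\mathbb B_t)$ and

$$e^{pt}\int_{\partial\mathbb B_t}|\nabla v|^2\le10\,\mathcal E(v;\mathbb B).$$

Let $\bar v$ be its mean on this sphere. Put $\tilde v=\bar v+\chi(|x|)(v(tx/|x|)-\bar v)$, where $\chi$ is a fixed cutoff equal to $0$ below $0.6$ and $1$ above $0.7$. The Poincaré inequality on the sphere gives

$$\mathcal E(\tilde v;\mathbb B_t)\le C_d\int_{0.6}^te^{pr}\,dr\int_{\partial\mathbb B_t}|\nabla v|^2\le\frac{C_d}p\,\mathcal E(v;\mathbb B).$$

Test the equation against $v-\tilde v\in H_0^1(\mathbb B_t)$, and apply the Poincaré and Young inequalities. In the original variables, the result is

$$\mathcal E(v;S_\omega\mathbb B_t)\le\frac{C_d}p\,\mathcal E(v;S_\omega\mathbb B)+C\rho^{2n}\|\phi\|_{S_\omega\mathbb B}^2 .$$

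The first constant depends only on $d$, because $B$ and $A_0$ agree up to a factor of two. Fix $p$ with $C_d/p\le\rho^2/2$. The children of $S_\omega\mathbb B$ lie in $S_\omega\mathbb B_t$, so summing over $\omega$ gives

$$\mathcal E(v;\Omega_{n+1})\le\tfrac12\rho^2\,\mathcal E(v;\Omega_n)+C\rho^{2n}\|\phi\|_\Omega^2 .$$

The lemma follows by induction from the global energy estimate. □

We now fix $p$, and choose $\kappa$ so that $\mathcal A_\kappa$ contains all such $B$. The objects $A_0$, $W$, and $\kappa$ do not depend on $N$ or $\delta$.

**C. Disjoint wires.** Let $K=M^m$ with $m\ge1$. Number the level-$m$ balls in $S_\pm\mathbb B$ as $\mathbb B_1^\pm,\dots,\mathbb B_K^\pm$, and let $\nu_i^\pm$ be the restriction of $K\nu^\pm$ to $\mathbb B_i^\pm$. From now on, constants are absorbed into powers $K^C$. Note that $\rho^{-m}\le K$.

Fix a point $P\in\partial\mathbb B$. By property 3, we can join $P$ to each $S_iP$ by a polygonal path in $D$ that avoids the critical points of $V$. For the same reason, we can join $S_-P$ to $S_+P$ by a polygonal path in $\Omega\setminus\Omega_0$ that avoids the critical points of $W$. Let $T$ be the union of this last path and the images of the former paths under all the maps $S_\omega$. The paths may cross.

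Up to similarity, only finitely many configurations of adjacent cells occur. Hence there is $0<c_0<1/2$ such that, for every $x\in T$:

- the ball $\mathbb B(x,c_0g(x))$ lies in a fixed compact subset of $\Omega$, and $|\nabla W|\ge cg^{\gamma-1}$ on it;
- any two segments of $T$ that meet this ball intersect each other.

The segments have finitely many directions. Since $d\ge3$, there is a unit vector $e$ outside every subspace spanned by two of these directions. We claim that, for $x,x'\in T$ and $t,t'\in[0,c_0/2]$,

$$\Delta:=|x+tg(x)e-x'-t'g(x')e|\ge c|t-t'|\,(g(x)+g(x')). \tag{9}$$

Assume that $g(x)\ge g(x')$. If $|x-x'|\ge c_0g(x)$, then $\Delta\ge c_0g(x)/2$, which suffices. Otherwise, $x$ and $x'$ lie on intersecting segments, so $x-x'$ belongs to one of the subspaces above. It follows that $|tg(x)-t'g(x')|\le C\Delta$, and then that $|x-x'|\le C\Delta$. Since $g$ is 1-Lipschitz, $|t-t'|g(x)\le C\Delta$. This proves Eq. (9).

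Each point of $Z\cap S_\pm\mathbb B$ is joined to $S_\pm P$ by a path of finite length in $T$, which follows the nested balls containing that point. Let $\Gamma_{ij}$ be the resulting path from a $\nu_j^-$-random point, through $S_-P$ and $S_+P$, to a $\nu_i^+$-random point. Let $T_{ij}\subset T$ be the union of the segments that it can use. Choose $K^2$ equally spaced numbers $t_{ij}\in[0,c_0/2]$, let $\varepsilon=cK^{-2}$, and define the tubes

$$O_{ij}(r)=\bigcup_{x\in T_{ij}}\mathbb B\big(x+t_{ij}g(x)e,\ r\varepsilon g(x)\big).$$

For small $c$, the tubes $O_{ij}(3)$ are pairwise disjoint by Eq. (9), and they lie in the union of the balls $\mathbb B(x,c_0g(x))$. A Whitney partition of unity at scale $\varepsilon g$ provides cutoffs $\chi_{ij}\in C^\infty(\Omega\setminus Z)$ that equal $1$ on $O_{ij}(1)$, vanish outside $O_{ij}(3)$, and satisfy $|\nabla^l\chi_{ij}|\le K^Cg^{-l}$.

**Lemma 12** (Wires). *There are symmetric matrix fields $E_{ij}$, vanishing outside $O_{ij}(1)$, with*

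$$|E_{ij}|\le K^C,\qquad-\nabla\cdot(E_{ij}\nabla W)=\nu_i^+-\nu_j^- .$$

*Proof.* Draw $y$ uniformly from $\mathbb B(t_{ij}e,\varepsilon)$, independently of $\Gamma_{ij}$. Let $\Gamma_{ij}^y$ be the image of $\Gamma_{ij}$ under the Lipschitz map $x\mapsto x+g(x)y$. Define a vector measure $\tau_{ij}$ by

$$\int X\cdot d\tau_{ij}=\mathbb E\int_{\Gamma_{ij}^y}X\cdot dx\qquad\text{for continuous vector fields }X.$$

It is concentrated on $O_{ij}(1)$. The map fixes $Z$, and hence the endpoints of the path, so $-\nabla\cdot\tau_{ij}=\nu_i^+-\nu_j^-$.

The map stretches lengths by at most a factor of two, and spreads each $x\in T$ uniformly over a ball of radius $\varepsilon g(x)$. A point at which $g$ is comparable to $\rho^n$ receives contributions from boundedly many segments. Each has length $\mathcal O(\rho^n)$ and is used with probability $\mathcal O(KM^{-n})$. Thus $\tau_{ij}$ has a density, bounded at that point by

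$$C(\varepsilon\rho^n)^{-d}\rho^nKM^{-n}\le K^C\rho^{n(\gamma-1)}.$$

Since $|\nabla W|\ge cg^{\gamma-1}$ on the tube, we may take $E_{ij}=\mathsf E(\tau_{ij},\nabla W)$ there. □

**D. An exactly solvable family.** Fix $\psi\in C_c^\infty(\mathbb B)$ with $\psi=1$ on $\mathbb B(0,1/2)$, and let $\psi_i^\pm$ be its rescaled copy on $\mathbb B_i^\pm$. For $\xi\in\mathbb R^K$, define

$$U_\xi=\sum_i\xi_i(\psi_i^+-\psi_i^-),\qquad u_\xi=U_\xi+\sum_{i,j}\chi_{ij}\Big[\xi_i+\frac{\xi_i+\xi_j}2(W-W_+)-U_\xi\Big],\qquad f_\xi=\mathcal L_{A_0}u_\xi .$$

Within distance $c\rho^m$ of $Z\cap\mathbb B_i^+$, only tubes with first index $i$ are present, and their brackets equal $\frac12(\xi_i+\xi_j)(W-W_+)$. Within distance $c\rho^m$ of $Z\cap\mathbb B_j^-$, only tubes with second index $j$ are present, and their brackets equal $\frac12(\xi_i+\xi_j)(W-W_-)$. Everywhere else, $g\ge c/K$. By Eq. (7),

$$|\nabla^l(u_\xi-U_\xi)|\le K^C|\xi|\,g^{\gamma-l}\quad\text{on }\Omega\setminus Z. \tag{10}$$

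In particular, $u_\xi$ is Lipschitz and compactly supported in $\Omega$. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^K$.

**Proposition 13** (Hidden regression). *For every $\zeta\perp\mathbf 1$ with $|\zeta|\le K^{-C_1}$, there is a symmetric $A_\zeta$ with $A_0/2\le A_\zeta\le2A_0$ such that*

$$\mathscr F_{A_\zeta}f_\xi=u_\xi-\frac{\zeta\cdot\xi}K\,W\qquad\text{for all }\xi\perp\mathbf 1. \tag{11}$$

*Proof.* Given a symmetric $K\times K$ matrix $Y$, set $w_{ij}=2Y_{ij}$ for $i\ne j$ and $w_{ii}=Y_{ii}-\sum_{j\ne i}Y_{ij}$. Then $\frac12\sum_jw_{ij}(\xi_i+\xi_j)=(Y\xi)_i$. Let $E=\sum w_{ij}E_{ij}$.

The tubes are disjoint, so $\nabla u_\xi=\frac12(\xi_i+\xi_j)\nabla W$ on $O_{ij}(1)$. Lemma 12 and the symmetry of $w$ give

$$-\nabla\cdot(E\nabla u_\xi)=\sum_i(Y\xi)_i(\nu_i^+-\nu_i^-),\qquad-\nabla\cdot(E\nabla W)=\sum_i(Y\mathbf 1)_i(\nu_i^+-\nu_i^-).$$

Choose $Y=\beta K^{-2}(\zeta\zeta^\top+\zeta\mathbf 1^\top+\mathbf 1\zeta^\top)$ and $A_\zeta=A_0+E$. Then $|E|\le K^C|\zeta|$, which gives the ellipticity bounds for large $C_1$. Moreover,

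$$Y\mathbf 1=\beta K^{-1}\zeta,\qquad Y\xi=\beta K^{-2}(\zeta\cdot\xi)(\mathbf 1+\zeta).$$

Together with Eq. (8), these identities yield

$$\mathcal L_{A_\zeta}W=\frac\beta K\sum_i(1+\zeta_i)(\nu_i^+-\nu_i^-),\qquad\mathcal L_{A_\zeta}u_\xi=f_\xi+\frac{\zeta\cdot\xi}K\,\mathcal L_{A_\zeta}W ,$$

which is Eq. (11). □

An entire solution thus reveals only the single number $\zeta\cdot\xi$ about the coefficient. It remains to control the smoothness of the forcing terms. Let $\Psi_n$ be the sum of the rescaled copies of $\psi$ on all level-$n$ balls, and set

$$R_n=\Psi_n(u_\xi-U_\xi),\qquad f_\xi^n=\mathcal L_{A_0}(u_\xi-R_n),\qquad h=\rho^n .$$

**Lemma 14** (Smoothness and truncation). *In case (b), $\|f_\xi\|_{H^s}\le K^C|\xi|$. In case (a),*

$$\|f_\xi^n\|_{H^s}\le K^C|\xi|\,h^{-s-a/2},\qquad\|\mathscr F_{A_\zeta}(f_\xi-f_\xi^n)\|_\Omega\le K^C|\xi|\,h^{2-a/2}.$$

*Proof.* We have $f_\xi^n=f_\xi^0+\sum_{l<n}\mathcal L_{A_0}(R_l-R_{l+1})$. The gradient of $u_\xi-R_0$ is supported where $g\ge c/K$, so $f_\xi^0$ is smooth, with Sobolev norms at most $K^C|\xi|$. The difference $R_l-R_{l+1}$ is supported in $\Omega_l\setminus\Omega_{l+2}$, where $g$ is comparable to $\rho^l$. Eqs. (7) and (10) give

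$$\|\mathcal L_{A_0}(R_l-R_{l+1})\|_{H^q(\mathbb R^d)}\le K^C|\xi|\,\rho^{l(\gamma-2-q)}\rho^{la/2}=K^C|\xi|\,\rho^{-l(q+a/2)}$$

for integers $q\ge-1$, and by interpolation for $q=s$. They also give $\|\nabla R_n\|_\Omega\le K^C|\xi|h^{1-a/2}$, so $f_\xi^n\to f_\xi$ in $H^{-1}$. Summing the geometric series proves both smoothness bounds, using Eq. (6) in case (b).

Finally, $\mathscr F_{A_\zeta}$ is symmetric and $R_n$ is supported in $\Omega_n$. For $\|\phi\|_\Omega=1$, Lemma 11 gives

$$\Big|\int\phi\,\mathscr F_{A_\zeta}\mathcal L_{A_0}R_n\Big|=\Big|\int_{\Omega_n}A_0\nabla R_n\cdot\nabla\mathscr F_{A_\zeta}\phi\Big|\le K^C|\xi|\,h^{1-a/2}\,h .\qquad\square$$

**E. The lower bound.**

*Proof of Theorem 2.* Choose $K=M^m$ with $20N\le K\le20MN$. Let $\xi$ be a standard Gaussian vector in $\mathbf 1^\perp$, and put $t=K^{-C_1}$.

In case (a), let $n$ be the smallest integer with $h=\rho^n\le K^{-C_3}\delta^{1/(s+2)}$. Let $\mu$ be the law of $\lambda f_\xi^n$, where $\lambda=K^{-C_2}h^{s+a/2}$. This law is Gaussian because $f_\xi^n$ is linear in $\xi$, and it satisfies Eq. (2) for large $C_2$ by Lemma 14. Define

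$$y_\zeta(\xi)=\lambda\Big(u_\xi-\frac{\zeta\cdot\xi}K\,W\Big),\qquad\epsilon_*=\frac{\lambda t\|W\|_\Omega}{4K}.$$

For $|\zeta|=t$, Proposition 13 and Lemma 14 show that the true output differs from $y_\zeta(\xi)$ by at most $\lambda K^C|\xi|h^{2-a/2}$ in $L^2$. Take $C_3$ so large that this difference is at most $\delta$ whenever $|\xi|\le K^2$, and has root mean square at most $\epsilon_*$. The learner receives $y_\zeta(\xi)$ if $|\xi|\le K^2$, and the exact output otherwise.

In case (b), let $\mu$ be the law of $\lambda f_\xi$ with $\lambda=K^{-C_2}$, and define $y_\zeta$ and $\epsilon_*$ by the same formulas. Here $y_\zeta(\xi)$ is the exact output.

Draw $\zeta$ uniformly from the sphere of radius $t$ in $\mathbf 1^\perp$, independently of the training vectors $\xi^{(1)},\dots,\xi^{(N)}$. Let $\zeta^\perp$ be its component orthogonal to these vectors, and consider the event

$$\mathcal G=\Big\{|\zeta^\perp|\ge t/2,\ \ \max_j|\xi^{(j)}|\le K^2\Big\}.$$

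Markov's inequality gives

$$\mathbb P(\mathcal G)\ge1-\frac{4N}{3(K-1)}-\frac N{K^3}\ge0.9 .$$

The reflection $\zeta\mapsto\zeta'=\zeta-2\zeta^\perp$ preserves the joint law and the event $\mathcal G$. On $\mathcal G$, it also preserves all the data that the learner sees. However, on $\mathcal G$,

$$\Big(\mathbb E_{f\sim\mu}\|\mathscr F_{A_\zeta}f-\mathscr F_{A_{\zeta'}}f\|_\Omega^2\Big)^{1/2}\ge\frac{2\lambda|\zeta^\perp|\,\|W\|_\Omega}K-2\epsilon_*\ge2\epsilon_* .$$

The learned model therefore has test error at least $\epsilon_*$ for one of the two coefficients. So the test error is at least $\epsilon_*$ with probability at least $0.45$ for random $\zeta$, and hence also for some fixed $\zeta$.

In case (a), Eq. (6) gives $\epsilon_*\ge K^{-C}\delta^{(s+a/2)/(s+2)}\ge K^{-C}\delta^\theta$. In case (b), $\epsilon_*\ge K^{-C}$. Since $K\le20MN$, the theorem follows. □
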